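# Learning Binary Latent Variable Models: A Sharp Statistical–Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor eigenpair method of Jaffe et al. learns a linear model with $d$ dependent binary hidden units using third order moments, in time exponential in $d$. We determine when this cost can be avoided. Consider non-degenerate models at a high noise level $\sigma$, and ignore factors polynomial in the dimension and the conditioning. Accuracy $\varepsilon$ then requires $\sigma^6/\varepsilon^2$ samples, whereas polynomial time algorithms require $\sigma^8+\sigma^6/\varepsilon^2$ samples unless NP = RP. Both bounds are attained. Between the two thresholds the optimal runtime is $2^{\Theta(d)}$, under the randomized exponential time hypothesis. The lower bound applies to all algorithms, and even to finding one vector with constant correlation to one row of the weight matrix. It holds for orthogonal weights and for hidden units that are pairwise independent and almost uniformly distributed. We also show that under the assumptions of Jaffe et al. alone, the problem is hard even without noise.

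## 1 Introduction

We study the computational cost of learning the binary latent variable model
$$x=W^\top h+\sigma\xi. \tag{1}$$
The hidden vector $h\in\{0,1\}^d$ has an unknown law $P_h$, the weight matrix $W\in\mathbb R^{d\times m}$ has rank $d$, and $\xi\sim\mathcal N(0,I_m)$ is independent of $h$. The task is to estimate $W$ from $n$ independent copies of $x$. Overlapping clustering, blind separation of digital signals and Gaussian–Bernoulli restricted Boltzmann machines all lead to this model.

For independent or mutually exclusive hidden units, orthogonal tensor decomposition gives polynomial time algorithms [2]. For general $P_h$ and $\sigma=0$, Slawski et al. [3] recover $W$ in time exponential in $d$. Under a stronger rank condition, the noiseless problem can be solved in polynomial time [4, 5].

Jaffe, Weiss, Carmi, Kluger and Nadler [1] treat dependent units at any noise level. They find the columns of the pseudo-inverse of $W$ among the eigenvectors of a whitened third moment tensor. There may be $2^d-1$ such eigenvectors, and the runtime is exponential in $d$. They remark that the learning problem is believed to be hard. To our knowledge, no hardness theorem for it was known.

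**The price of polynomial time.** We prove that, for non-degenerate models and fixed accuracy, the problem has three regimes. The thresholds hold up to factors polynomial in the dimension and the conditioning.

| Sample size | Optimal runtime |
|---|---|
| $n\ll\sigma^6$ | estimation is impossible |
| $\sigma^6\ll n\ll\sigma^8$ | $2^{\Theta(d)}$, up to polynomial factors |
| $n\gg\sigma^8$ | polynomial |

Our main result is the lower bound in the middle row (Theorem 3). With $n\le\sigma^8/d^4$ samples, finding a vector that has any fixed positive correlation with a row of $W$ is NP-hard under randomized reductions. Under the randomized exponential time hypothesis, it cannot be done in time $2^{o(d)}$. Thus an algorithm that tolerates as much noise as a third moment method must be exponentially slow, however it uses the data.

**Related work.** At high noise, sample complexity is governed by the lowest moment order that identifies the parameter [10, 11]. Hardness of inverting the identifying moments has been suggested for sparse multi-reference alignment [12]. Hardness of detecting cumulants has been derived from a low-degree conjecture [13].

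Hillar and Lim [6] proved that eigenvalue problems for general tensors are NP-hard. Our tensors must in addition be moments of model (1), must determine $W$ stably, and must hide every row of $W$. Montanari [7] and Bresler et al. [8] showed that estimation from sufficient statistics can be NP-hard, but their bounds do not apply to algorithms that see the samples. Blanc et al. [9] derived sample–time tradeoffs from NP-hardness for concept classes built from NP verifiers. Like them, we exploit the limited number of samples available to the learner.

Our polynomial time upper bound rests on linearizing the binary constraints, an idea due to van der Veen [4]. We include it to show that the lower bound is sharp.

**Paper outline.** Section 2 states the assumptions. Section 3 treats $\sigma=0$. Section 4 gives the upper bounds for general $\sigma$, and Section 5 gives the matching lower bounds. The proofs are in the appendices.

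## 2 Preliminaries

**Notation.** Let $e_i$ be the standard unit vectors, $\mathbf 1$ the all-ones vector and $\mathcal E=\{0,e_1,\dots,e_d\}$. The rows of $W$, written as column vectors, are $w_1,\dots,w_d$. The *error* of an estimate $\hat W$ is $\min_\Pi\|\hat W-\Pi W\|_F$, where $\Pi$ ranges over permutation matrices. As in the analysis of [1], $d$ and $\sigma$ are known. We put $\bar\sigma=\max\{1,\sigma\}$.

**Non-degeneracy conditions.** In population form, the conditions of [1] are:

- *(I)* If $u^\top h\in\{0,1\}$ almost surely, then $u\in\mathcal E$.
- *(II)* The matrix $\mathbb E[(2h_i-1)hh^\top]$ is invertible for every $i$.

Finite sample bounds need quantitative conditions. Define
$$R(u)=\mathbb E\big[(u^\top h)(u^\top h-1)\,(1,h)\big]\in\mathbb R^{d+1}.$$
This map vanishes on $\mathcal E$. After whitening, the last $d$ coordinates of $R(u)=0$ form the eigenpair equation of [1]. The first coordinate is one further equation, which can filter out spurious eigenpairs. For $0<\gamma\le1$ we consider:

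- *(III)* $\|R(u)\|\ge\gamma\min\{1,\operatorname{dist}(u,\mathcal E)\}$ for all $u\in\mathbb R^d$.
- *(IV)* $\mathbb E[(h^\top Ah)^2]\ge\gamma\|A\|_F^2$ for all symmetric $A$.

Whenever either is imposed, we also require the singular values of $W$ to lie in $[\gamma,1/\gamma]$. Condition (III) says that three moments determine $W$ stably. Condition (IV) is a quantitative rank condition of the kind used in [4, 5].

**Proposition 1.** *For Lebesgue almost every $P_h$, conditions (III) and (IV) hold with some $\gamma>0$.*

**Complexity assumptions.** *Unique 3-SAT* is the problem of finding the satisfying assignment of a 3-CNF formula with $N$ clauses, given that there is exactly one. It has no randomized polynomial time algorithm unless NP = RP [14].

The randomized exponential time hypothesis (rETH) states that, for some $c>0$, 3-SAT on $k$ variables has no randomized algorithm with runtime $2^{ck}$. It implies the same statement for formulas with at most one solution [15]. By the sparsification lemma [16], for every $c>0$ a 3-CNF can be rewritten in time $2^{ck}\operatorname{poly}(k)$ as a disjunction of at most $2^{ck}$ 3-CNFs on the same variables, each with $O_c(k)$ clauses. Hence rETH excludes runtime $2^{o(N)}$ for Unique 3-SAT.

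Algorithms are randomized Turing machines that read the binary expansions of the samples.

## 3 Learning in the noiseless case

We first show that without condition (IV), no number of samples makes the problem tractable.

Take an instance of Unique 3-SAT. Let $y_1,y_2,y_3$ be the negations of the literals of a clause, and write $\bar y=1-y$. Replace the clause by the equations
$$\bar y_1+a_1+a_2=1,\qquad \bar y_2+a_1+a_3=1,\qquad a_2+a_3+a_4=1,\qquad a_1+y_3+a_5=1$$
in five new binary variables. The first three force $a_1=y_1y_2$, and the fourth excludes $y_1y_2y_3=1$. The new variables are uniquely determined. Finally, give every variable a complement variable.

We obtain $k=O(N)$ complementary pairs of binary variables $c_1,\dots,c_{2k}$. The constraints have the form $\sum_{i\in S}c_i=1$, where $S$ is a complementary pair or a triple. There is a unique solution $c^*$.

Let $m=d=2k+1$. Define the law of $x$ by giving weight $1$ to each of $e_1,\dots,e_d$, giving a small weight $\nu$ to each of the *extra points*
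$$(\mathbf 1_S,0)\ \text{ for pairs and triples }S,\qquad(\mathbf 1_S,-1)\ \text{ for triples }S,\qquad(\mathbf 1,-k),$$
and normalizing. This law can be written down without knowing $c^*$. On its support $x_d+\sum_ic_i^*x_i\in\{0,1\}$. It is therefore an instance of (1) with $\sigma=0$ and
$$W=\begin{pmatrix}I&-c^*\\0&1\end{pmatrix}.$$

**Lemma 1.** *For a suitable $\nu=1/\operatorname{poly}(d)$, this model satisfies (I)–(III) with $\gamma=1/\operatorname{poly}(d)$.*

An estimate with error below $1/2$ reveals $c^*$ by rounding. This gives the following theorem.

**Theorem 1.** *Consider noiseless models with $O(d)$ support points that satisfy (I)–(III) with $\gamma=1/\operatorname{poly}(d)$. Even given the exact law of $x$, error below $1/2$ cannot be achieved in polynomial time unless NP = RP, nor in time $2^{o(d)}$ under rETH.*

This construction relies on the small support of $P_h$. Under (IV) the noiseless problem is easy, and any hardness must come from the noise.

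## 4 Learning in the presence of noise

Let $y=W^\top h$ and $M_k=\mathbb E[y^{\otimes k}]$. The usual noise corrected moments
$$\hat M_k=\frac1n\sum_{j=1}^n\mathbb E_{g\sim\mathcal N(0,I)}\big[(x_j+\mathrm i\sigma g)^{\otimes k}\big]$$
are unbiased, with error of order $\bar\sigma^k/\sqrt n$. After projecting onto the leading eigenspace of $\hat M_2$, we may assume $m=d$. Let $v_1,\dots,v_d$ be the columns of $V=W^{-1}$, so that $v_i^\top y=h_i$.

**Using three moments.** The observable form of $R$ is
$$\rho(v)=\big(v^\top M_2v-M_1^\top v,\;M_3(I,v,v)-M_2v\big)=\operatorname{diag}(1,W^\top)\,R(Wv). \tag{2}$$
Under (III), its zeros are exactly $0,v_1,\dots,v_d$. We locate them by finding the small values of the plug-in estimate $\hat\rho$.

**Using four moments.** For $b\in\mathbb R^d$ let $A(b)=V\operatorname{diag}(Wb)V^\top$. Since $h_i^2=h_i$, we have $y^\top A(b)y=b^\top y$. View $M_4$ as the operator $A\mapsto\mathbb E[(y^\top Ay)yy^\top]$ on symmetric matrices. Under (IV) it is invertible, and so
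$$A(b)=M_4^{-1}\,M_3(I,I,b). \tag{3}$$
The $v_i$ are eigenvectors of $A(b)A(b')^{-1}$, as in simultaneous diagonalization [18]. We use the fourth moment only to obtain a starting point.

> **Algorithm 1: Estimate $W$**
>
> 1. Use half of the sample to reduce to $m=d$. Compute the corrected moments from the other half.
> 2. Estimate $v_1,\dots,v_d$ in one of two ways.
>    - **(a)** For a threshold $\kappa$ given in Appendix C, find a point in each connected component of $\{v:\|v\|\le3/\gamma,\ \|\hat\rho(v)\|\le\kappa\}$. Keep one point from each cluster, except the cluster at $0$.
>    - **(b)** Draw standard Gaussian $b,b'$ and compute the eigenvectors $u$ of $\hat A(b)\hat A(b')^{-1}$. Multiply each by $\hat M_1^\top u/(u^\top\hat M_2u)$. Refine it by Gauss–Newton steps for $\hat\rho$, keeping the Jacobian fixed.
> 3. Invert the matrix of estimates and undo the projection.

**Theorem 2.** *Let $0<\varepsilon<1$. Algorithm 1 has error at most $\varepsilon$ with probability at least $0.9$ in each of the following cases.*

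*(a) Under (III), variant (a) uses $n=\operatorname{poly}(m/\gamma)\,\bar\sigma^6/\varepsilon^2$ samples and time $2^{O(d)}\operatorname{poly}(n)$.*

*(b) Under (III) and (IV), variant (b) uses $n=\operatorname{poly}(m/\gamma)\,(\bar\sigma^8+\bar\sigma^6/\varepsilon^2)$ samples and time $\operatorname{poly}(n)$.*

## 5 Hardness in the presence of noise

Let $\mathcal H_d$ be the class of models with $m=d$ in which:

- $W$ is orthogonal;
- the hidden units are unbiased and pairwise independent, and $|2^dP_h(h)-1|\le1/d$ for all $h$;
- conditions (I)–(IV) hold with $\gamma=d^{-17}$.

Throughout this section, $d$ is a sufficiently large power of $3$.

**Reduction outline.** From an instance $\Phi$ of Unique 3-SAT we compute a cubic form $f$. This form is multilinear in an orthonormal basis that encodes the satisfying assignment. Tilting the uniform law on the corresponding cube by $f$ gives a model in $\mathcal H_d$.

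We cannot sample from this model, because we do not know the basis. We can, however, tilt the uniform law on the circumscribed sphere. The two tilted laws share three moments, so after adding noise they cannot be distinguished from $\sigma^8/d^4$ samples.

**Fourier notation.** Index the coordinates of $\mathbb R^d$ by a vector space $G$ over $\mathbb F_3$, with the dot product of a fixed basis. Let $\omega=e^{2\pi\mathrm i/3}$ and $v[a]=\sum_{k\in G}v_k\omega^{a\cdot k}$. Then
$$v[-a]=\overline{v[a]},\qquad v[0]=\mathbf 1^\top v,\qquad\langle u,v\rangle=\frac1d\sum_au[a]\overline{v[a]}.$$
For an odd function $\psi:G\to\mathbb F_3$, let $w(\psi)$ be the real unit vector with $w(\psi)[a]=\omega^{\psi(a)}$. As $\lambda$ ranges over the $d$ linear functions on $G$, the vectors $w(\psi+\lambda)$ form an orthonormal basis. We write $v'$ for the projection of $v$ onto $\mathbf 1^\perp$, and $\mu=1-1/d=\|w(\psi)'\|^2$.

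**Encoding the formula.** Fix a target correlation $\delta\in(0,1)$, and put $B=\lceil16/\delta^2\rceil$ and $q=3^{2B}$. Besides $\Phi$, the construction takes a *probe*: a list of $2B$ variables of $\Phi$, with repetitions allowed. Read their values in the satisfying assignment as coordinates in a fixed basis of $\mathbb F_q$ over $\mathbb F_3$. This defines an element $\alpha^*\in\mathbb F_q$.

We rewrite $\Phi$ over $\mathbb F_3$. A Boolean variable becomes a variable $x\ne2$, with negation $1-x$. A clause with literals $x_1,x_2,x_3$ becomes a new variable $y$ subject to
$$y\ne2,\qquad y-x_1\ne2,\qquad y-x_2\ne2,\qquad x_1+x_2-y\ne2,\qquad y+x_3\ne0.$$
The first four conditions say that $y=x_1\vee x_2$.

Now call all variables $z_i$, and add the constant $z_0=0$. An equation $z_i+z_j+z_k=c$ can define a new variable from two old ones, and chains of such definitions produce any affine form. We thus obtain a system of size $O_\delta(N)$ with these properties:

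- Each constraint is an equation $z_i+z_j+z_k=c$ or an inequation $z_i\ne0$. Every variable occurs in a constraint.
- Each inequation $z_i\ne0$ comes with a variable $z_{i'}$ and the equation $z_i+z_{i'}+z_0=0$.
- There is exactly one solution $z^*$.
- For each nonzero $b\in\mathbb F_q$, a designated variable has the value $\operatorname{Tr}(\alpha^*b^2)$ in $z^*$. Here $\operatorname{Tr}$ is the trace to $\mathbb F_3$, so this value is a known linear form in the probe.

Let $K=\mathbb F_q\times K'$ and $G=K\times\mathbb F_q$, where $K'$ is a vector space over $\mathbb F_3$. We label each $a\in K$ by the index $\iota(a)$ of a variable. Points with first coordinate $b\ne0$ get the variable designated for $b$.

Partition the remaining set $\{0\}\times K'$ into lines $\{a,a+p,a+2p\}$ with a common direction $p$. Each equation gets one line, labeled $(i,j,k)$. Each inequation gets two lines, labeled $(0,i,i')$ and $(0,i',i)$. The line through the origin and all unused lines are labeled $0$. There is room for this whenever $N\le c_\delta d$, for a constant $c_\delta>0$.

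Choose $L\subset\mathbb F_q$ containing exactly one element of each nonzero pair $\pm\ell$, with $1\in L$. Every assignment $z$ with $z_0=0$ defines an odd function on $G$:
$$\phi_z(a,\ell)=\begin{cases}z_{\iota(a)}&\ell\in L,\\0&\ell=0,\\-z_{\iota(-a)}&\ell\in-L.\end{cases}$$

For a triple $\tau=(a_1,a_2,a_3)$ of nonzero elements of $G$ with sum zero, write $\psi(\tau)=\psi(a_1)+\psi(a_2)+\psi(a_3)$. In the spirit of linearity testing [19], we impose three kinds of *tests*:

- **(T1)** $\psi(\tau)=0$, for every $\tau$ such that $\phi_z(\tau)=0$ identically in $z$.
- **(T2)** $\psi(\tau)=c$, for $\tau=((a,1),(a+p,1),(a+2p,1))$ on the line of an equation with right-hand side $c$.
- **(T3)** $\psi(\tau)\ne0$, for $\tau=((a+p,1),-(a,1),-(p,0))$ and each of the six points $a$ on the two lines of an inequation.

The tests can be listed in polynomial time.

**Lemma 2.** *An odd function $\psi$ passes all tests if and only if $\psi-\phi_{z^*}$ is linear.*

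Let $W$ be the orthogonal matrix whose rows are the vectors $w(\phi_{z^*}+\lambda)$. It satisfies $W\mathbf 1=\mathbf 1$, and hence $W^\top\mathbf 1=\mathbf 1$.

**The cubic form.** To each test attach the cubic
$$g_\tau(v)=\begin{cases}\operatorname{Re}\big(\tfrac13\sum_jv[a_j]^3-\omega^{-c}\prod_jv[a_j]\big)&\text{for a test }\psi(\tau)=c,\\[3pt]\operatorname{Re}\big(\tfrac16\sum_jv[a_j]^3+\prod_jv[a_j]\big)&\text{for a test }\psi(\tau)\ne0.\end{cases}$$
Let $g$ be the sum over all tests, and set
$$F_0(v)=\frac1{3d}\sum_{a\ne0}v[a]^3,\qquad F=F_0+\eta g,\qquad\eta=d^{-9}.$$
These forms depend only on $v'$. Every $w(\psi)'$ solves the eigenvector equation $\nabla F_0(v)=v$. The perturbation $\eta g$ singles out those that pass the tests.

**Lemma 3.** *Every row $w$ of $W$ satisfies $\nabla F(w')=w'$. Conversely, suppose that $v\perp\mathbf 1$ and*
$$\Delta:=\|\nabla F(v)-v\|+\big|\|v\|^2-\mu\big|\le d^{-10}.$$
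*Then $\|v-w'\|=O(\Delta)$ for some row $w$, with an absolute implied constant.*

Writing $t=\mathbf 1^\top v$, define
$$f(v)=F(v')-\frac t2\|v'\|^2+\frac\mu6t^3.$$
Since $\mu t^2-\|v'\|^2=t^2-\|v\|^2$, we have
$$\nabla f(v)=\nabla F(v')-tv'+\tfrac12\big(t^2-\|v\|^2\big)\mathbf 1. \tag{4}$$
By Lemma 3, $\nabla f(w_k)=0$ for every $k$. The cubic $s\mapsto f(W^\top s)$ therefore contains no monomial divisible by any $s_k^2$. In other words, it is multilinear.

**The hidden distribution.** With $s=2h-\mathbf 1$ and $\beta=d^{-5}$, let
$$P_h(h)=2^{-d}\big(1+\beta f(W^\top s)\big). \tag{5}$$

**Lemma 4.** *We have $|\beta f|\le1/d$ on the sphere of radius $\sqrt d$. Equation (5) defines a probability distribution, and $(W,P_h)\in\mathcal H_d$.*

**Simulating the sample.** Put $\tilde\beta=\beta(d+2)(d+4)/d^2$. Draw $U$ uniformly from the sphere of radius $\sqrt d$. Let $\tilde Y=U$ with probability $(1+\tilde\beta f(U))/2$, and $\tilde Y=-U$ otherwise. Output
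$$\tilde x=\tfrac12(\mathbf 1+\tilde Y)+\sigma\xi. \tag{6}$$
This procedure uses $f$ but not $W$.

**Lemma 5.** *If $n\le\sigma^8/d^4$, then $n$ independent draws from (6) and $n$ independent draws from the model $(W,P_h)$ are within total variation distance $0.03$.*

**Decoding.** Most Fourier coefficients of a row of $W$ carry a codeword for $\alpha^*$. Protecting an NP witness by a list-decodable code in this way follows Kumar and Sivakumar [20]. For $\alpha\in\mathbb F_q$ define
$$\phi^\alpha((b,a'),\ell)=\operatorname{sgn}(\ell)\operatorname{Tr}(\alpha b^2),$$
where $\operatorname{sgn}$ equals $1,0,-1$ on $L,\{0\},-L$ respectively. For a unit vector $\hat w$, let
$$\mathcal L(\hat w)=\big\{\alpha:\ |\langle\hat w,w(\phi^\alpha+\lambda)\rangle|\ge\delta/2\text{ for some linear }\lambda\big\}.$$

**Lemma 6.** *Always $|\mathcal L(\hat w)|\le8/\delta^2$. If $\max_k|\langle\hat w,w_k\rangle|\ge\delta$, then $\alpha^*\in\mathcal L(\hat w)$.*

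> **Algorithm 2: Solve $\Phi$ using a learner**
>
> Start with the empty partial assignment. For each variable of $\Phi$ in turn:
> 1. Extend every surviving partial assignment in both ways.
> 2. Choose a probe on which the extensions all differ, and compute $f$.
> 3. Run the learner on $O(\log N)$ independent samples of size $n$ from (6). Form $\mathcal L(\hat w)$ for each output $\hat w$.
> 4. Keep the extensions whose probe value lies in at least half of the lists.
>
> Return a surviving assignment that satisfies $\Phi$.

**Theorem 3.** *Fix $\delta\in(0,1)$. Let $\sigma=\sigma(d)$ and $n=n(d)$ be positive integers, computable in time $T(d)\ge\max\{d,n\}$, with*
$$n\le\sigma^8/d^4.$$
*Suppose that an algorithm runs in time $T(d)$ and, given $n$ samples from any model in $\mathcal H_d$ at noise level $\sigma$, outputs with probability at least $2/3$ a unit vector $\hat w$ such that*
$$\max_k|\langle\hat w,w_k\rangle|\ge\delta.$$
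*Then Unique 3-SAT with at most $c_\delta d$ clauses can be solved in randomized time $\operatorname{poly}(T(d))$. In particular, $T$ is not polynomial unless NP = RP, and $T$ is not $2^{o(d)}$ under rETH.*

The other term in Theorem 2 is needed by every estimator, efficient or not.

**Proposition 2.** *Let $\sigma\ge\sqrt d$ and $\varepsilon\le1/5$. An estimator that has error at most $\varepsilon$ with probability at least $2/3$ on every model in $\mathcal H_d$ needs $n\ge\sigma^6/(5d^3\varepsilon^2)$ samples.*

**Runtime.** Taking $\sigma$ to be a large power of $d$ in Theorem 3 gives the gap stated in the introduction.

**Corollary 1.** *Fix $0<c\le2$. On the models satisfying (III) and (IV), error $1/5$ is attainable from $n=\operatorname{poly}(m/\gamma)\,\bar\sigma^{8-c}$ samples in time $2^{O(d)}\operatorname{poly}(n)$. With any sample size of this form, it is not attainable in time $\operatorname{poly}(n)$ unless NP = RP, nor in time $2^{o(d)}\operatorname{poly}(n)$ under rETH. With the exponent $8$ in place of $8-c$, time $\operatorname{poly}(n)$ suffices.*

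These are worst-case statements. The exponents of $\sigma$ and $\varepsilon$ are sharp. The powers of $d$ have not been optimized, and the gap is established once $\sigma$ exceeds a fixed polynomial in $d$.

## Appendix A. Proof of Proposition 1

If $h^\top Ah$ vanishes at all $e_i$ and all $e_i+e_j$ with $i\ne j$, then $A=0$. So (IV) holds for some $\gamma$ whenever $P_h$ has full support.

For (III), allow $P_h$ to have complex weights summing to one. Call $P_h$ *good* if the derivative of $R$ is injective at each point of $\mathcal E$, and the system
$$\mathbb E[(u^\top h)(u^\top h-t)(1,h)]=0$$
has no solutions in complex projective space other than $(u:1)$ with $u\in\mathcal E$.

The good set is constructible, by Chevalley's theorem. It is also open in the Euclidean topology. Indeed, the listed points solve the system for every $P_h$. Injectivity keeps them isolated, uniformly under small changes of $P_h$, and compactness excludes new solutions elsewhere.

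The product of Bernoulli$(1/3)$ laws is good. Testing against $h_i-1/3$ gives
$$u_i\Big(u_i+2\sum_ju_j-3t\Big)=0.$$
If $u$ has $k\ge1$ nonzero entries, they therefore share a value $c$, and $3t=c(1+2k)$. Testing against $1$ gives $3t=c(2+k)$. Hence $k=1$ and $c=t$.

For this law, the derivative at $0$ is injective because $\mathbb E[hh^\top]$ is invertible. The derivative at $e_i$ is $u\mapsto\mathbb E[(2h_i-1)(u^\top h)(1,h)]$. If this vanishes, testing against $h_j-1/3$ gives $u_j=0$ for $j\ne i$. Testing against $1$ then gives $u_i=0$.

A constructible set with nonempty interior contains the complement of a proper algebraic subset. So almost every real distribution is good. For such a distribution, $R$ vanishes only on $\mathcal E$ and has injective derivative there. It also grows quadratically at infinity, since there is no solution with $t=0$. This gives (III). ∎

## Appendix B. Proof of Lemma 1

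The matrices $W$ and $W^{-1}$ have norm at most $1+\sqrt d$. By (2), we may work with $v=W^{-1}u$ and the set
$$W^{-1}\mathcal E=\{0,e_1,\dots,e_{d-1},(c^*,1)\}.$$
The polynomial factors below do not depend on $\nu$.

*Condition (I).* Suppose $v^\top x$ is binary on the support. The points $e_i$ force $v=(c,a)\in\{0,1\}^d$. If $a=0$, the point $(\mathbf 1,-k)$ gives $\sum_ic_i\le1$. If $a=1$, the two points of each triple force its sum to be $1$. Each pair has sum at most $1$, while $(\mathbf 1,-k)$ gives $\sum_ic_i\ge k$. So every pair has sum $1$, and $c=c^*$.

*Condition (II).* Up to normalization, $\mathbb E[(2h_i-1)xx^\top]$ is a diagonal matrix of signs plus a matrix of norm at most $\nu\operatorname{poly}(d)$. It is invertible for small $\nu$.

*Condition (III).* Put $Q_v(x)=(v^\top x)(v^\top x-1)$. Up to a normalizing factor of order $d$, the vector $\rho(v)$ equals
$$\sum_i(v_i^2-v_i)(1,e_i)+\nu\sum_{x\text{ extra}}Q_v(x)(1,x).$$
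Suppose its norm is $\Delta\le\nu^2$. Then, for each $i$,
$$|v_i^2-v_i|\le\Delta+\nu\operatorname{poly}(d)\max_{x\text{ extra}}|Q_v(x)|. \tag{7}$$
We have $|Q_v(x)|\le\operatorname{poly}(d)(1+\|v\|^2)$. Summing (7) over $i$ therefore gives $\|v\|=O(\sqrt d)$ for small $\nu$. Using (7) again, $\|v-b\|\le\nu\operatorname{poly}(d)$ for some $b\in\{0,1\}^d$.

The affine function $\mathbf 1^\top x-1$ vanishes at every $e_i$. Testing against it, dividing by $\nu$ and replacing $v$ by $b$ gives
$$\sum_{x\text{ extra}}(\mathbf 1^\top x-1)\,Q_b(x)\le\nu\operatorname{poly}(d)<1.$$
At each extra point, $\mathbf 1^\top x-1$ is a positive integer and $Q_b(x)$ is a nonnegative integer. So $Q_b$ vanishes on the support, and $b\in W^{-1}\mathcal E$ by (I).

It follows that $|Q_v(x)|\le\operatorname{poly}(d)\|v-b\|$ at the extra points. Since $|v_i^2-v_i|\ge|v_i-b_i|/2$, inequality (7) yields $\|v-b\|\le4\sqrt d\,\Delta$. This proves (III) with $\gamma=\nu^2/\operatorname{poly}(d)$. ∎

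## Appendix C. Proof of Theorem 2

Here $\Lambda$ denotes a fixed polynomial in $m/\gamma$, which may change from line to line. Each entry of a summand of $\hat M_k$ is a polynomial of degree $k$ in $(x_j,\sigma)$. By Chebyshev's inequality, with probability at least $0.99$,
$$\|\hat M_k-M_k\|_F\le\Lambda\bar\sigma^k/\sqrt n\qquad(k\le4). \tag{8}$$

*Reduction to $m=d$.* Apply (III) near $0$ and use the Cauchy–Schwarz inequality. For unit $u$ this gives
$$\gamma^2\le\|\mathbb E[(u^\top h)(1,h)]\|^2\le(d+1)\,\mathbb E[(u^\top h)^2].$$
So the $d$-th eigenvalue of $M_2$ is at least $\gamma^4/(d+1)$.

Let $U\in\mathbb R^{m\times d}$ contain the leading orthonormal eigenvectors of $\hat M_2$ from the first half of the sample. The Davis–Kahan theorem gives $\|W-WUU^\top\|_F\le\Lambda\bar\sigma^2/\sqrt n$. On the second half, $U^\top x$ follows (1) exactly, with weight matrix $WU$. We may thus assume that $m=d$, that the singular values of $W$ lie in $[\gamma/2,1/\gamma]$, and that (8) holds.

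The points of $V_0=\{0,v_1,\dots,v_d\}$ have norm at most $2/\gamma$ and mutual distances at least $\gamma$. With $\gamma_1=\gamma^3/4$, equation (2) gives
$$\|\rho(v)\|\ge\gamma_1\min\{1,\operatorname{dist}(v,V_0)\}. \tag{9}$$
On the ball of radius $3/\gamma$, both $\hat\rho-\rho$ and its derivative have norm at most $\kappa:=\Lambda\bar\sigma^3/\sqrt n$. This is the threshold in Algorithm 1. It suffices to find each $v_i$ within $O(\kappa/\gamma_1)$, because matrix inversion loses only another factor $\Lambda$.

*Variant (a).* The set $\{\|v\|\le3/\gamma,\ \|\hat\rho(v)\|\le\kappa\}$ contains $V_0$. By (9), it lies within distance $2\kappa/\gamma_1<\gamma/5$ of $V_0$. Points taken from all its components therefore form exactly $d+1$ separated clusters, one near each point of $V_0$.

The set is defined by two polynomial inequalities of degree at most four. For $s$ polynomials of degree $D$ in $d$ variables, one can compute a point in every component of every sign condition in time $(sD)^{O(d)}$ times a polynomial in the bit length [17, Chapter 13]. This proves (a).

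*Variant (b).* By (IV),
$$\langle A,M_4A\rangle\ge\gamma\|WAW^\top\|_F^2\ge\gamma^5\|A\|_F^2/16.$$
So (3) and (8) give $\|\hat A(b)-A(b)\|\le\Lambda\|b\|\bar\sigma^4/\sqrt n$. Also,
$$A(b)A(b')^{-1}=V\operatorname{diag}(\lambda_i)V^{-1},\qquad\lambda_i=(Wb)_i/(Wb')_i.$$
With probability at least $0.99$, we have $\|b\|,\|b'\|\le\Lambda$, all $|(Wb')_i|\ge1/\Lambda$, and all $|\lambda_i-\lambda_j|\ge1/\Lambda$ for $i\ne j$. For the last claim, condition on $b'$. Then $\lambda_i-\lambda_j$ is Gaussian with standard deviation at least $\gamma/(2|(Wb')_i|)$.

Let $E$ be the error in this matrix product, so that $\|E\|\le\Lambda\bar\sigma^4/\sqrt n$. Gershgorin's theorem in the basis $V$ shows that the perturbed eigenvalues $\hat\lambda_i$ are real, simple and within $\Lambda\|E\|$ of the $\lambda_i$. In a unit eigenvector for $\hat\lambda_i$, the coefficient of $v_j$ for $j\ne i$ is at most $\|W\|\|E\|/|\hat\lambda_i-\lambda_j|$.

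With exact moments, the rescaling in Algorithm 1 maps every nonzero multiple of $v_i$ to $v_i$. Its denominator is at least $1/\Lambda$ on unit vectors. We therefore obtain a starting point $v^{(0)}$ within $\Lambda\bar\sigma^4/\sqrt n$ of $v_i$. The term $\bar\sigma^8$ in the sample size makes this smaller than any prescribed inverse polynomial $r$.

By (9), the derivative $D\rho(v_i)$ has least singular value at least $\gamma_1$. For small $r$ and $\kappa$, the matrix $J=D\hat\rho(v^{(0)})$ thus satisfies $\|J^\dagger\|\le2/\gamma_1$. The step $v^+=v-J^\dagger\hat\rho(v)$ obeys
$$v^+-v_i=J^\dagger\big[J(v-v_i)-\hat\rho(v)+\hat\rho(v_i)\big]-J^\dagger\hat\rho(v_i).$$
If $\|v-v_i\|\le r$, the bracket has norm at most $\Lambda r\|v-v_i\|$. For small $r$ we get
$$\|v^+-v_i\|\le\tfrac12\|v-v_i\|+2\kappa/\gamma_1.$$
The sample size ensures $4\kappa/\gamma_1\le r$, so the iterates stay in this ball. After $O(\log n)$ steps the error is at most $5\kappa/\gamma_1$. All computations need only polynomially many bits. ∎

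## Appendix D. Proof of Lemma 2

Adding a linear function changes no value $\psi(\tau)$. Every $\phi_z$ passes (T1), and it passes (T2) exactly when $z$ satisfies the equations.

In that case, the two lines of an inequation carry the values $(0,z_i,-z_i)$ and $(0,-z_i,z_i)$. The three (T3) triples of the first line then have $\phi_z(\tau)=z_i$, and those of the second have $\phi_z(\tau)=-z_i$. Hence $\phi_z$ passes all tests exactly when $z=z^*$.

It remains to show that an odd $\psi$ passing (T1) has the form $\phi_z+\lambda$. Every $\phi_z$ vanishes on $K\times\{0\}$ and on $\{0\}\times\mathbb F_q$. So (T1) and oddness make $\psi$ additive on both subspaces. After subtracting a linear function, we may assume that it vanishes on both.

For distinct $\ell,\ell'\in L$, the triple $((a,\ell),-(a,\ell'),(0,\ell'-\ell))$ belongs to (T1). Thus $\psi(a,\ell)=\psi(a,\ell')$. For distinct $a,a'$ with the same label and $\ell\in L$, the triple $((a,\ell),-(a',\ell),(a'-a,0))$ belongs to (T1). Thus $\psi(a,\ell)=\psi(a',\ell)$.

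On $K\times L$ we therefore have $\psi(a,\ell)=z_{\iota(a)}$ for some $z$, with $z_0=\psi(0,1)=0$. Oddness gives $\psi=\phi_z$. ∎

## Appendix E. Proof of Lemma 3

There are at most $2d^2$ tests, and $|v[a]|\le\sqrt d\,\|v\|$. Hence the gradient and Hessian of $g$ have norm $O(d^{7/2})$ on bounded sets. For large $d$,
$$\|\nabla g(v)\|\le d^4,\qquad\|\nabla^2g(v)\|\le d^4\qquad(\|v\|\le2). \tag{10}$$
For $a\ne0$ we also have
$$\nabla F_0(v)[a]=\overline{v[a]}^{\,2},\qquad\big(\nabla^2F_0(v)u\big)[a]=2\,\overline{v[a]\,u[a]}. \tag{11}$$
In particular, $\nabla F_0(w(\psi)')=w(\psi)'$ for every odd $\psi$. At such a point, $g_\tau$ equals $0$ if the test is passed and $3/2$ otherwise.

*The gradient of $g$ vanishes at the rows.* Let $\psi$ pass all tests. Perturb the coefficients $\omega^{\psi(a)}$ to $\omega^{\psi(a)}(1+\epsilon_a)$, where $\epsilon_{-a}=\overline{\epsilon_a}$. Put $\epsilon_\tau=\sum_j\epsilon_{a_j}$.

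For an equality test, the first order change of $g_\tau$ is $\operatorname{Re}[(1-\omega^{\psi(\tau)-c})\epsilon_\tau]=0$. For a (T3) test with $\psi(\tau)=\pm1$, it is
$$\operatorname{Re}\big[(\tfrac12+\omega^{\pm1})\epsilon_\tau\big]=\mp\tfrac{\sqrt3}2\operatorname{Im}\epsilon_\tau.$$
Over the three tests of one line, the sum of $\operatorname{Im}\epsilon_\tau$ telescopes to $-3\operatorname{Im}\epsilon_{(p,0)}$. By Appendix D, the value $\psi(\tau)$ is constant on each line and is opposite on the two lines of an inequation. Their contributions cancel. So $\nabla g(w')=0$, and $\nabla F(w')=w'$.

*Stability.* The map $z\mapsto\bar z^2-z$ on $\mathbb C$ vanishes exactly on $\{0,1,\omega,\bar\omega\}$. Its real derivative is invertible at these points, and it grows quadratically. So the distance from $z$ to this set is at most $C|\bar z^2-z|$, for an absolute constant $C$.

Round the Fourier coefficients of $v$ to this set, preserving conjugate symmetry. By (10) and (11), the resulting vector $\zeta\perp\mathbf 1$ satisfies
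$$\|v-\zeta\|\le C\|\nabla F_0(v)-v\|\le C\big(\Delta+\eta\|\nabla g(v)\|\big)=O(d^{-5}). \tag{12}$$
The number of nonzero coefficients of $\zeta$ is $d\|\zeta\|^2=d-1+O(d^{-4})$, hence exactly $d-1$. So $\zeta=w(\psi)'$ for an odd $\psi$.

Let $\Psi(v)=F_0(v)-\|v\|^2/2$. Then $\Psi(\zeta)=-\mu/6$ and $\nabla\Psi(\zeta)=0$. On the segment from $\zeta$ to $v$, all Fourier coefficients have modulus at most $2$, so $\|\nabla^2\Psi\|\le5$ by (11). Therefore
$$\Psi(v)=-\mu/6+O(d^{-10}).$$
On the other hand, Euler's identity gives $3F(v)=\langle\nabla F(v),v\rangle=\|v\|^2+O(\Delta)$. Therefore
$$\Psi(v)+\eta g(v)=F(v)-\|v\|^2/2=-\mu/6+O(d^{-10}).$$
Subtracting gives $g(v)=O(1/d)$. By (10) and (12), also $g(\zeta)=O(1/d)$. So $\psi$ fails no test, and $\zeta=w'$ for a row $w$ by Lemma 2.

Finally, $\nabla g(\zeta)=0$, so $\eta\|\nabla g(v)\|\le d^{-5}\|v-\zeta\|$. Inserting this in (12) yields $\|v-\zeta\|\le2C\Delta$. ∎

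## Appendix F. Proof of Lemma 4

By (4), (10), (11) and homogeneity,
$$\|\nabla f(v)\|=O(d^{3/2})\|v\|^2. \tag{13}$$
Euler's identity gives $|f|=O(d^3)$ on the sphere of radius $\sqrt d$. Hence $|\beta f|\le1/d$ there.

Write $f(W^\top s)=\sum_{i<j<k}c_{ijk}s_is_js_k$. By orthogonality of monomials on the cube, (5) has total mass one, and $Y=W^\top s$ satisfies
$$\mathbb EY=0,\qquad\mathbb E[YY^\top]=I,\qquad\mathbb E[\langle v,Y\rangle^3]=6\beta f(v). \tag{14}$$
The bits are thus unbiased and uncorrelated, hence pairwise independent. Full support gives (I).

*Condition (IV).* Let $A_0$ be the off-diagonal part of $A$. Under the uniform law, $4h^\top Ah$ has variance $4\|A\mathbf 1\|^2+2\|A_0\|_F^2$. The diagonal of $A$ is $A\mathbf 1-A_0\mathbf 1$, so
$$\|A\|_F^2\le2\|A\mathbf 1\|^2+(2d+1)\|A_0\|_F^2.$$
Since $P_h$ is at least half the uniform law, $\mathbb E[(h^\top Ah)^2]\ge\|A\|_F^2/(32(d+1))$.

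*Condition (III).* Let $u=Wv$, $t=\mathbf 1^\top v$ and $\theta=t-1$. Since $W^\top\mathbf 1=\mathbf 1$,
$$Q:=4(u^\top h)(u^\top h-1)=(\theta+\langle v,Y\rangle)^2-1.$$
By (14),
$$r_0:=\mathbb EQ=\theta^2+\|v\|^2-1,\qquad r:=\tfrac12\mathbb E[QY]=\theta v+\beta\nabla f(v).$$
Put $\Delta=|r_0|+\|r\|$. As $Y=W^\top(2h-\mathbf 1)$, we have $\Delta\le10\sqrt d\,\|R(u)\|$. If $\Delta>d^{-16}$, then $\|R(u)\|\ge d^{-17}$, as required. So assume $\Delta\le d^{-16}$. In particular, $\|v\|\le2$.

If $|\theta|\ge1/2$, then (13) gives $\|v\|/2\le\Delta+O(\beta d^{3/2})\|v\|$. Hence $\|v\|\le4\Delta$.

Suppose instead that $|\theta|<1/2$. From (4) and the identity $t^2-\|v\|^2=2\theta t-r_0$, we get
$$\mathbf 1^\top r=(1+\beta d)\,\theta t-\beta d\,r_0/2.$$
Since $t>1/2$, this gives $|\theta|=O(\sqrt d\,\Delta)$. Next, project $r$ onto $\mathbf 1^\perp$ and use $\|v'\|^2=\mu t^2-(t^2-\|v\|^2)$. We obtain
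$$\nabla F(v')-v'=\theta v'+(r'-\theta v')/\beta,\qquad\|v'\|^2-\mu=\mu(t^2-1)-2\theta t+r_0.$$
Both quantities are $O(d^{11/2}\Delta)=o(d^{-10})$. Lemma 3 provides a row $w$ with
$$\|v-w\|\le\|v'-w'\|+|\theta|/\sqrt d=O(d^{11/2}\Delta).$$
In either case $\operatorname{dist}(u,\mathcal E)=O(d^6)\|R(u)\|$. This proves (III).

*Condition (II).* Let $w=w_k$. By (14),
$$4\,W^\top\mathbb E[(2h_k-1)hh^\top]\,W=\mathbf 1w^\top+w\mathbf 1^\top+\beta\nabla^2f(w).$$
Let $u$ lie in the kernel, and put $a=\mathbf 1^\top u$ and $b=w^\top u$. We have $\nabla^2f(w)w=2\nabla f(w)=0$, so multiplying by $w^\top$ gives $a+b=0$.

By (4), $\mathbf 1^\top\nabla^2f(w)u=d(a-b)$. Multiplying by $\mathbf 1^\top$ therefore gives $db+a+\beta d(a-b)=0$. Thus $(1-d+2\beta d)a=0$, and $a=b=0$.

The kernel equation now reads $(\nabla^2F(w')-I)u=0$, with $u\perp\mathbf 1$. By (11), the square of $\nabla^2F_0(w')$ is $4I$ on $\mathbf 1^\perp$. So the eigenvalues of $\nabla^2F(w')$ on this subspace are within $\eta d^4$ of $\pm2$. Hence $u=0$. ∎

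## Appendix G. Proofs of Lemma 5 and Proposition 2

We use a standard moment comparison, as in [10]. Let $Z,Z'$ be centered random vectors of norm at most $\sigma$. Then
$$\chi^2\big(Z+\sigma\xi\,\big\|\,Z'+\sigma\xi\big)\le\sqrt e\sum_{k\ge1}\frac{\|\mathbb EZ^{\otimes k}-\mathbb EZ'^{\otimes k}\|_F^2}{k!\,\sigma^{2k}}. \tag{15}$$
To see this, let $L_a(x)=\exp(\langle a,x\rangle/\sigma^2-\|a\|^2/(2\sigma^2))$. Relative to $\mathcal N(0,\sigma^2I)$, the two densities are $\mathbb EL_Z$ and $\mathbb EL_{Z'}$. The second is at least $e^{-1/2}$ by Jensen's inequality. The Gaussian integral of $L_aL_b$ is $\exp(\langle a,b\rangle/\sigma^2)$, and expanding this exponential gives (15).

**Proof of Lemma 5.** A true sample is $\frac12(\mathbf 1+Y)+\sigma\xi$. Since $f$ is odd, $\tilde Y$ has density $1+\tilde\beta f$ relative to the uniform law on the sphere.

Work in the coordinates $s=W\tilde Y$, where $f=\sum_{i<j<k}c_{ijk}s_is_js_k$. The uniform law on the sphere is invariant under sign changes. It has $\mathbb Es_i^2=1$ and, for distinct indices,
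$$\mathbb E[s_i^2s_j^2s_k^2]=\frac{d^2}{(d+2)(d+4)}.$$
After tilting, $s$ therefore has mean zero and identity covariance. Its third moments are $\beta c_{ijk}$ at distinct indices and zero otherwise. These are also the first three moments of $s$ under (5).

Apply (15) to $Y/2$ and $\tilde Y/2$. They have norm $\sqrt d/2$, and $n\ge1$ implies $\sigma\ge\sqrt d$. We get
$$\chi^2\le4\sqrt e\sum_{k\ge4}\frac1{k!}\Big(\frac d{4\sigma^2}\Big)^k\le\frac{d^4}{700\,\sigma^8}.$$
By Pinsker's inequality, the total variation distance for $n$ samples is at most $\sqrt{n\chi^2/2}<0.03$. ∎

**Proof of Proposition 2.** Take any model $(W,P_h)$ from Lemma 4. Let $O$ be a rotation of a plane orthogonal to $\mathbf 1$, with $\|O-I\|_F=3\varepsilon$. Then $(WO^\top,P_h)$ also lies in $\mathcal H_d$. A nontrivial row permutation moves $W$ by at least $2$, so the two weight matrices are at distance $3\varepsilon$ modulo permutations. The estimator therefore distinguishes the two models, and their $n$-sample laws are at total variation distance at least $1/3$.

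The second model replaces $Y$ by $OY$. The first two moments agree. The $k$-th moments of $Y/2$ and $OY/2$ differ by at most $3\varepsilon k(\sqrt d/2)^k$. By (15),
$$\chi^2\le9\sqrt e\,\varepsilon^2\Big(\frac d{4\sigma^2}\Big)^3\sum_{k\ge3}\frac{k^2}{k!}\le\frac{\varepsilon^2d^3}{\sigma^6}.$$
Pinsker's inequality requires $n\chi^2\ge2/9$, which gives the claim. ∎

## Appendix H. Proofs of Lemma 6 and Theorem 3

**Proof of Lemma 6.** Note that $q^{-1/2}=3^{-B}\le\delta^2/16$. The functions $\phi_{z^*}$ and $\phi^{\alpha^*}$ agree except where $b=0$, which is a fraction $1/q$ of $G$. Hence
$$\|w(\phi_{z^*}+\lambda)-w(\phi^{\alpha^*}+\lambda)\|\le\sqrt{3/q}\le\delta/2.$$
This proves the second claim.

For $\alpha\ne\alpha'$, the inner product of $w(\phi^\alpha+\lambda)$ and $w(\phi^{\alpha'}+\lambda')$ is the average over $G$ of
$$\omega^{\operatorname{sgn}(\ell)\operatorname{Tr}((\alpha-\alpha')b^2)+\lambda-\lambda'}.$$
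For $\ell\ne0$, the average over $b$ is a normalized quadratic Gauss sum, of modulus $q^{-1/2}$. The inner product therefore has modulus at most $q^{-1/2}+q^{-1}\le\delta^2/8$.

Suppose the list has $k$ elements, and choose one witnessing vector for each. Their Gram matrix has norm at most $1+k\delta^2/8$. Their squared correlations with $\hat w$ sum to at least $k\delta^2/4$. Hence $k\delta^2/4\le1+k\delta^2/8$, so $k\le8/\delta^2$. ∎

**Proof of Theorem 3.** We analyze Algorithm 2. Suppose at most $B$ partial assignments enter a round. Any $k$ distinct strings can be separated by $k-1$ positions. So a probe that separates the at most $2B$ extensions exists, and it can be found greedily.

By Lemma 6, at most $16/\delta^2\le B$ probe values occur in half of the lists. Thus at most $B$ partial assignments survive every round.

Fix a round and its probe. By Lemma 4, the associated model lies in $\mathcal H_d$. The learner reads at most $T(d)$ bits, and these can be generated from (6) in time $\operatorname{poly}(T(d))$ with total variation error at most $0.01$. By Lemma 5, each run of the learner succeeds with probability at least $2/3-0.04>0.6$. By Lemma 6, the list of a successful run contains $\alpha^*$.

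Hoeffding's inequality shows that, with $O(\log N)$ runs, the correct partial assignment is discarded with probability at most $1/(9N)$. There are at most $3N$ rounds. So the satisfying assignment is returned with probability at least $2/3$, in total time $\operatorname{poly}(T(d))$.

Given $N$, we may choose $d=O_\delta(N)$. The two consequences then follow from the hardness of Unique 3-SAT stated in Section 2. ∎
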